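# Limits of Bayesian Optimistic Optimization: Regret Lower Bounds for Every Tuning in Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimistic optimization (BOO) explores by maximizing value plus a multiple of the log-posterior density. Regret guarantees for such methods depend on the product of the eluder dimension and the number of parameters. With $S$ states, $A$ actions and $K$ episodes, this gives $S^{3/2}A\sqrt K$, whereas exploration bonuses achieve about $\sqrt{SAK}$. We show that the larger rate can be unavoidable for BOO. Our setting has unknown stationary transitions, known rewards that may depend on the period, and returns of range one. For the flat prior on all transition kernels, a horizon of at least $S^2A\log_2S$ and polynomially large $K$, we construct an MDP on which BOO has regret $\Omega(S^{3/2}A\sqrt K)$ for every sequence of multipliers. The same holds for constrained BOO at all credible levels, even when the tuning uses knowledge of the true MDP. An upper bound matches up to one logarithmic factor. We also construct correctly specified Dirichlet priors under which every tuning has Bayesian regret exponentially larger than that of posterior sampling.

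## 1 Introduction

An optimistic reinforcement learning (RL) agent must decide how much plausibility to give up for a higher value. Wu, Li, Zhang and Yu [1] measure plausibility by the posterior density of the whole model. Their constrained algorithm maximizes value over a highest posterior density (HPD) region. Its Lagrangian relaxation, BOO, maximizes value plus $\lambda_k$ times the log-posterior density.

For $d$ features and $m$-dimensional states, their regret bound scales as $d\sqrt{mK}\log K$, apart from horizon, norm and smoothness factors. Here $d\sqrt m$ is the square root of the eluder dimension $d$ times the parameter count $md$. A tabular Markov decision process (MDP) has $d=SA$ and $m=S$, so the rate becomes $S^{3/2}A\sqrt K$.

There are good reasons to expect an improvement. The tabular likelihood factorizes over state-action pairs, which the general analysis does not use. Moreover, a well-tuned algorithm need not keep the true model inside its confidence region. Indeed, [1] leaves instance-dependent tuning of $\lambda_k$ as a direction for future work.

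This paper determines how much tuning can achieve in the worst case, for known, possibly period-dependent rewards and returns of range one. There are three contributions.

- For the flat prior, horizon $H\ge S^2A\log_2S$ and polynomially large $K$, every tuning of either algorithm has regret $\Omega(S^{3/2}A\sqrt K)$ on one MDP. The optimal first action is taken at most once.
- For suitable correctly specified Dirichlet priors, every tuning has Bayesian regret $\Omega(\min\{K,S^{3/2}\sqrt{A\min(A,H)K}\})$. This requires large $S$, $A\le e^S$ and $H\ge2\log_2S$. On these priors, the sampling approximation to BOO proposed in [1] is exponentially better than BOO itself, unless it draws exponentially many samples.
- A constant multiplier attains both rates up to a logarithmic factor for large $K$. On the class of the first result, the best tuning therefore loses a factor $S\sqrt A$ against exploration bonuses, up to logarithms.

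## 2 Preliminaries

This section fixes the learning problem and the family of algorithms.

### 2.1 Tabular MDPs

An MDP has $S\ge2$ states, $A\ge2$ actions, horizon $H$ and initial state $s_1$. Its kernel $P^*$ is unknown and is the same in all periods. We write $P_x=P(\cdot\mid x)$ for the row of a state-action pair $x$. The rewards $r_h(x)$ are known and satisfy
$$\sum_{h=1}^H\Big(\max_x r_h(x)-\min_x r_h(x)\Big)\le1. \tag{1}$$
Rewards in $[0,1/H]$ are an example. Policies are deterministic and may depend on the period. Let $V_P^\pi$ be the expected return of $\pi$ under $P$, and let $V^*=\max_\pi V_{P^*}^\pi$. The regret is
$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\big(V^*-V_{P^*}^{\pi_k}\big).$$
Its average over $P^*$ drawn from the prior is $\mathrm{BayesRegret}(K)$. The letters $c$ and $C$ denote positive universal constants.

### 2.2 Optimism over Level Sets of the Posterior

Our priors make the rows independent. Each row is either known, or has a Dirichlet law on a known set of successors with parameters $\alpha(x,y)\ge1$. Densities are taken with respect to Lebesgue measure on the simplex. Under the *flat prior*, every row is uniform on the full simplex.

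Let $n_k(x,y)$ count the transitions observed before episode $k$, and let $n_k(x)=\sum_yn_k(x,y)$. Put $\nu_k(x,y)=n_k(x,y)+\alpha(x,y)-1$ and $\nu_k(x)=\sum_y\nu_k(x,y)$. The posterior mode is $\hat P_x=\nu_k(x,\cdot)/\nu_k(x)$, chosen arbitrarily if $\nu_k(x)=0$. The log-posterior density at $P$ falls short of its maximum by
$$L_k(P)=\sum_{x\text{ unknown}}\nu_k(x)\,\mathrm{KL}(\hat P_x\|P_x).$$
Candidate kernels always range over the support of the prior.

**Definition 1 (Level-set rule).** A level-set rule selects a pair $(P_k,\pi_k)$ in episode $k$ such that
$$V_{P_k}^{\pi_k}\ge V_P^\pi\quad\text{for all }\pi\text{ and all }P\text{ with }L_k(P)\le L_k(P_k), \tag{2}$$
and executes $\pi_k$. The selection is otherwise arbitrary. It may be randomized and may depend on the history, on $K$ and on $P^*$.

BOO [1, Algorithm 3] maximizes $V_P^\pi-\lambda_kL_k(P)$, so it satisfies (2) for all $\lambda_k\ge0$. Constrained BOO [1, Algorithm 2] with an HPD region maximizes $V_P^\pi$ over a sublevel set of $L_k$, so it satisfies (2) at every credible level. We use the exact categorical likelihood. The regret theorem of [1] uses a Gaussian surrogate, which we do not analyze.

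A *$j$-sample rule* draws $j$ kernels from the posterior in each episode, selects one without access to $P^*$, and executes an optimal policy for it. Posterior sampling [2] has $j=1$. BOO via posterior sampling [1, Algorithm 4] is another example.

## 3 Related Work

Biasing the likelihood toward high value goes back to Kumar and Becker [3]. Finite-time guarantees appear in [1, 4, 5]. Wang et al. [6] analyze optimism over a likelihood-ratio confidence set and obtain a nearly horizon-free bound, whose tabular leading term is $\tilde O(S^{3/2}A\sqrt K)$. When these objectives are maximized over all stationary kernels, they give level-set rules with the flat prior. To our knowledge, no matching lower bound has been published, even for a prescribed tuning. Bonus-based methods attain $\tilde O(\sqrt{SAK})$ for large $K$ in our normalization [7, 8].

Osband and Van Roy [9] trace the inefficiency of optimistic algorithms to rectangular confidence sets, which treat state-action pairs separately. Our results concern the natural joint alternative. The lower bounds for optimism in [10, 11, 12] concern instance-dependent logarithmic regret under standard confidence requirements. Lattimore [13] bounds the size of valid confidence sets under adaptive sampling.

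Such results leave open the use of a smaller, invalid radius. Ben Yahmed et al. [14] show that this can succeed in linear bandits with curved action sets, and that small fixed radii fail on a polytope. Hamidi and Bayati [15] show that underestimation of the optimal action can defeat linear Thompson sampling without variance inflation. Our examples also rely on underestimation, but must exclude small, large and adaptive radii together.

Several ingredients are familiar. Trees ending in nearly identical arms are standard in RL lower bounds [16]. Measuring a squared probability by two draws is the collision statistic of distribution testing [17]. Section 4.2 uses the gap between the mode and the mean of a Dirichlet law, which depends on the parametrization [18].

## 4 Lower Bounds for Every Tuning

In both constructions, the first action either opens a *gate*, which is optimal, or leads to about $SA$ noisy *decoys*, which are worse by order $\Delta$. Making the gate look competitive costs order $D$ in log-posterior density, where $D$ is the number of parameters behind it. Some decoy has been tried only $O(K/(SA))$ times. Making it look better than the gate could ever be costs $O(K\Delta^2/(SA))$. When $\Delta$ is a small multiple of $\sqrt{DSA/K}$, no level set selects the gate.

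### 4.1 The Flat Prior

**Theorem 4.1 (Frequentist lower bound).** *Let $S\ge25$, $A\ge2$, $H\ge S\log_2S$ and $K\ge S^{15}A^6H^2$. There is an MDP with known period-dependent rewards satisfying (1) on which every level-set rule with the flat prior satisfies, almost surely,*
$$\sum_{k=1}^K\big(V^*-V_{P^*}^{\pi_k}\big)\ge 2\cdot10^{-5}\sqrt{SAK\,\min\Big\{S^2A,\ \frac{H}{\log_2S}\Big\}}.$$

The proof is in Appendix A. For $H\ge S^2A\log_2S$, the bound is $\Omega(S^{3/2}A\sqrt K)$.

Two obstacles arise. First, value is linear in a row that is used once, so estimation errors in its entries can cancel. We let the optimal policy use a row twice. It earns $2u$ if the first draw gives a designated successor, and loses $1$ if a second draw repeats it. If that successor has probability $p$, the expected score is
$$2up-p^2=u^2-(p-u)^2.$$
When $u$ is the true probability, an error of either sign lowers the value. One such test for each entry makes about $S^2A$ errors accumulate.

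Second, the flat prior lets the optimizer invent arbitrary transitions, including shortcuts around the tests. We prevent this with *audits*. These run the same rows in periods where every departure from the true support is penalized. Since the kernel is stationary, a shortcut used in a test also appears in an audit. As a result, the true kernel maximizes the value of the gate over *all* kernels.

After one visit, the only models in which the gate is competitive are close to the truth. They fit the data worse than the empirical kernel by order $D$, so the gate is never selected again.

### 4.2 A Correctly Specified Prior

BOO is motivated by Bayesian credible regions, so one may hope that it does better when $P^*$ is drawn from its prior.

**Theorem 4.2 (Bayesian lower bound).** *There are universal constants $S_0$ and $c>0$ with the following property. Let $S\ge S_0$, $2\le A\le e^S$, $H\ge2\log_2S$ and $K\ge1$. For an integer $1\le J\le\min\{A,H/3\}$, put*
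$$R=\min\{K,\ S^{3/2}\sqrt{AJK}\}.$$
*There are known rewards in $[0,1/H]$ and a prior as in Section 2.2 such that:*

1. *every level-set rule has $\mathrm{BayesRegret}(K)\ge cR$;*
2. *every $j$-sample rule has $\mathrm{BayesRegret}(K)\le\sqrt j\,e^{-cS^2J}R$.*

*For $J=1$, the rewards do not depend on the period.*

The proof is in Appendix B. The gate is optimal for almost all of the prior mass, but poor at the mode. Posterior samples are typical and choose the gate. Exact maximization, with high probability, never tries it.

Wu et al. [1, Section 4.2] motivate their multiplier by the variation of the log-density across posterior samples. Theorem 4.2 shows the limit of this analogy. The exact optimizer also sees the difference in log-density between the mode and a typical sample, which can be as large as the dimension.

## 5 Upper Bounds

The next two results use standard techniques [6, 7, 8]. We prove them in Appendix C so that all comparisons hold in the same setting. Let $\iota=\log(2SAHK)$.

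**Theorem 5.1 (Regret of tuned BOO).** *Assume (1), let $\bar J=\min\{A,H\}$, and run BOO with $\lambda_k=4\sqrt{A/(S\bar JK)}$. The quantity*
$$64\,\iota\,S^{3/2}\sqrt{A\bar JK}+4SAH+1$$
*bounds its regret for every $P^*$ under the flat prior. It also bounds its Bayesian regret under every prior of Section 2.2.*

This matches Theorem 4.1 up to $O(\iota)$ when $H\ge S^2A\log_2S$. It matches Theorem 4.2 with the largest allowed $J$, again up to $O(\iota)$, when $K\ge S^3A^2H^2$.

**Proposition 5.2 (Regret with bonuses).** *Under (1), value iteration with variance-based bonuses has regret $O(\iota\sqrt{SAK}+\iota^2S^2AH)$ for every $P^*$.*

## 6 Conclusion

For stationary tabular transitions, known period-dependent rewards, long horizons and large $K$, the worst-case regret of optimally tuned BOO with the flat prior is $\tilde\Theta(S^{3/2}A\sqrt K)$. In this setting, the product of parameter count and eluder dimension is a property of the algorithm. Removing it requires changing the selection rule.

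Our lower bounds concern exact maximization, and the hard instances depend on $K$. We have not optimized the threshold on $K$ in Theorem 4.1. The flat-prior rate for stationary rewards, and its exact dependence on shorter horizons, are not settled here.

# Appendix

We use the Bernoulli inequality $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$ in both lower bounds.

## A The Flat-Prior Lower Bound

### A.1 Construction

Let $n$ be the largest power of two with $5n+5\le S$. Then $n\ge4$ and $n\ge S/13$. Define
$$\ell=\log_2n+2,\qquad N=nA,\qquad M=\min\Big\{N,\Big\lfloor\frac{H-2}{3\ell(n+2)}\Big\rfloor\Big\},\qquad D=Mn,$$
$$u=\frac1{6n},\qquad \eta=\frac1{28D^2H},\qquad v^*=\eta Du^2,\qquad \Delta=\frac1{480}\sqrt{\frac{DN}K}.$$
We have $\ell\le\log_2S$ and $3\ell(n+2)\le4.5n\ell\le0.9H\le H-2$. Hence $M\ge1$ and
$$D\ge\min\{n^2A,\ H/(10\log_2S)\}. \tag{3}$$
Since $D\le n^2A$ and $K>71n^{15}A^6H^2$, we also have
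$$\Delta<\eta u^2/4. \tag{4}$$

**Transitions.** There are two complete binary trees, each with $n$ leaves. At an internal node, action 1 leads left and all other actions lead right. The other states are $s_1$, the set $Y=\{y_0,\dots,y_n\}$, and $e_1,e_2,o_0,o_1,\bot$. This uses $5n+5$ states.

- At $s_1$, action 1 is the *gate* and leads to $y_0$. All other actions lead to $e_1$.
- From $Y$, action 1 leads to the root of the first tree. All other actions lead to $y_0$.
- Every leaf-action pair of the first tree leads to each of $y_1,\dots,y_n$ with probability $u$, and to $y_0$ otherwise. Fix $M$ of these pairs and call them *probes*.
- From $e_1$, action 1 leads to the root of the second tree, and all other actions lead to $e_2$. From $e_2$, every action leads to that root.
- The $N$ leaf-action pairs of the second tree are *decoys*. Each leads to $o_0$ or $o_1$ with equal probability.
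- The states $o_0,o_1,\bot$ and all unused states lead to $\bot$.

**The reference policy.** A *round* consists of $\ell$ actions starting in $Y$. A *draw of probe $x$* enters the first tree, descends it, and plays $x$. A *rest* plays action 2 throughout. For $B\subseteq Y$, the *block* $(x,B)$ starts at $y_0$ and has three rounds:

1. draw $x$;
2. draw $x$ again if the first outcome lies in $B$, and rest otherwise;
3. rest.

The block ends at $y_0$. We call $(x,\emptyset)$ and $(x,Y)$ *audits*, and $(x,\{y_i\})$ for $1\le i\le n$ *tests*.

The policy $\sigma$ takes the gate, runs all $M(n+2)$ audits and tests in a fixed order, and then plays action 2 until the end. There are $D$ tests, and the last block ends by period $H$. The policy depends only on the period and state, because a draw and a rest occupy different states inside a round.

A trajectory $(s_1,a_1,\dots,s_H,a_H)$ is *regular* if it has positive probability under $(P^*,\sigma)$. A state, or state-action pair, is *scheduled* at period $h$ if it occurs at that period in a regular trajectory. A *violation* is an unscheduled pair at a period $h\ge2$.

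**Rewards.** The reward is the sum of four terms.

- Each violation pays $-6\eta D^2$.
- Test $(x,\{y_i\})$ pays $2u\eta$ if the state at the end of its first round is $y_i$. It pays $-\eta$ if the state at the end of its second round is $y_i$.
- State $o_0$ pays $-1/6$ at period $\ell+2$, and $o_1$ pays $-1/6$ at period $\ell+3$.
- At period 1, every action other than 1 pays $v^*-\Delta+6\eta D^2(H-1)+1/12$.

The first two terms contribute at most $7\eta D^2H=1/4$ to the left side of (1). Each of the others contributes at most $1/3$. Thus (1) holds.

Consider a kernel that agrees with $P^*$ on its deterministic rows, and in which a decoy leads to $o_1$ with probability $q$ and to $o_0$ otherwise. A policy using this decoy commits $H-1$ violations. According to whether it skips $e_2$, its value is
$$v^*-\Delta\pm\tfrac16\big(q-\tfrac12\big). \tag{5}$$

### A.2 The Value of the Gate

For any kernel $P$, define $P^\circ$ as follows. It equals $P^*$ outside the probes. For a probe $x$, it has $P^\circ(y_i\mid x)=P(y_i\mid x)$ for $i\ge1$ and puts the remaining mass on $y_0$. Let
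$$Q(P)=\sum_{x\text{ probe}}\sum_{i=1}^n\big(P(y_i\mid x)-u\big)^2.$$
Under $(P^\circ,\sigma)$, all trajectories are regular. A test with $p=P(y_i\mid x)$ pays $\eta(2up-p^2)$ in expectation. Therefore
$$V_{P^\circ}^\sigma=v^*-\eta Q(P). \tag{6}$$

**Lemma A.1 (No kernel improves the gate).** *Let $P$ be any kernel and $\pi$ any policy that takes the gate. Let $\rho$ be the total variation distance between the trajectory laws of $(P,\pi)$ and $(P^\circ,\sigma)$. Then*
$$V_P^\pi\le v^*-\eta\big(Q(P)+\rho\big).$$

*Proof.* Every regular trajectory is at least as likely under $(P^\circ,\sigma)$ as under $(P,\pi)$. Hence $\rho$ equals the probability of an irregular trajectory under $(P,\pi)$. Let $\varepsilon$ be the probability of at least one violation under $(P,\pi)$. We first show that $\rho\le3D\varepsilon$.

Call a transition a *fault* if it has probability zero under $P^*$. Let $f(x,B)$ be the probability under $P$ that a fault occurs when block $(x,B)$ is run from $y_0$.

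Inside an audit, the true successors of any scheduled pair are exactly the states scheduled at the next period. The same is true at the first step and after the last block. A trajectory without violations therefore has no faults in these places. It also uses the actions of $\sigma$ and is at $y_0$ at the start of each block. For either audit, this gives $1-\varepsilon\le1-f(x,B)$. Thus
$$f(x,\emptyset)\le\varepsilon,\qquad f(x,Y)\le\varepsilon.$$

Now take a path through test $(x,\{y_i\})$ and stop it at its first fault. If the fault is in the first round, it is also a stopped path of both audits. Otherwise it is a stopped path of $(x,Y)$ when the first outcome is $y_i$, and of $(x,\emptyset)$ when it is not. Since $P$ is stationary, the path has the same probability in that audit. Consequently
$$f(x,\{y_i\})\le f(x,\emptyset)+f(x,Y)\le2\varepsilon.$$
An irregular trajectory without violations must have a fault in one of the $D$ tests. Hence $\rho\le\varepsilon+2D\varepsilon\le3D\varepsilon$.

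The total test payment lies in an interval of length $\eta D(1+2u)\le\frac32\eta D$. Its expectation under $(P,\pi)$ thus exceeds (6) by at most $\frac32\eta D\rho$. Violations cost at least $6\eta D^2\varepsilon\ge2\eta D\rho$ in expectation. The remaining rewards of a gate policy are nonpositive. We obtain
$$V_P^\pi\le v^*-\eta Q(P)-\tfrac12\eta D\rho,$$
and $D\ge2$ completes the proof. ∎

By (5), (6) and Lemma A.1, $V^*=v^*$. Every policy that avoids the gate has true value $v^*-\Delta$.

### A.3 Proof of Theorem 4.1

**Lemma A.2 (Consequences of selecting the gate).** *Suppose that a level-set rule takes the gate in episode $k\le K$. Then:*

1. *$L_k(P_k)<D/320$;*
2. *$|P_k(y_i\mid x)-u|<u/2$ for every probe $x$ and every $i\ge1$;*
3. *$\pi_k$ agrees with $\sigma$ at every scheduled state in every period.*

*Proof.* Let $\bar P$ be empirical on the visited rows and equal to $P^*$ on the others. Then $L_k(\bar P)=0$, and $\bar P$ agrees with $P^*$ on its deterministic rows.

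Each episode uses at most one decoy, once. Some decoy therefore has at most $K/N$ observations. Let $\hat q$ be its probability of $o_1$ under $\bar P$. By the symmetry of (5), assume $\hat q\ge1/2$. Replace $\hat q$ by $\max\{\hat q,1/2+12\Delta\}$ to obtain a kernel $P'$. By (5), some policy has value at least $v^*+\Delta$ under $P'$. Since (4) gives $12\Delta<1/5$,
$$L_k(P')\le\frac KN\cdot5(12\Delta)^2=\frac D{320}.$$
Lemma A.1 gives $V_{P_k}^{\pi_k}\le v^*$. Property (2) then forces $L_k(P_k)<L_k(P')$, proving the first claim.

Under $\bar P$, one of the two values in (5) is at least $v^*-\Delta$. Hence $V_{P_k}^{\pi_k}\ge v^*-\Delta$ by (2). Lemma A.1 and (4) yield
$$Q(P_k)+\rho<u^2/4,$$
which proves the second claim.

Each scheduled state is reached from the start of its block through at most two random transitions, and scheduled states outside blocks are reached surely. Under $P_k^\circ$, each such transition has probability at least $u/2$. If $\pi_k$ disagreed with $\sigma$ at a scheduled state, we would therefore have $\rho\ge u^2/4$. This proves the third claim. ∎

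Suppose that the gate is taken at least twice, and let $k$ be the second such episode. By Lemma A.2, the first gate episode followed $\sigma$. It sampled every probe between $n+3$ and $2n+3$ times. Other episodes do not reach the probes, so
$$n\le n_k(x)\le3n\quad\text{for every probe }x.$$
Each $\hat P(y_i\mid x)$ is therefore either zero or at least $1/(3n)=2u$. In both cases it differs from $P_k(y_i\mid x)$ by at least $u/2$. Thus $\|\hat P_x-P_{k,x}\|_1\ge nu/2=1/12$, and Pinsker's inequality gives
$$L_k(P_k)\ge M\cdot n\cdot\frac1{288}=\frac D{288}.$$
This contradicts Lemma A.2.

The gate is consequently taken at most once. The total loss is at least $(K-1)\Delta\ge\sqrt{DNK}/960$. Substituting (3) and $n\ge S/13$ proves the theorem. ∎

## B The Bayesian Lower Bound

### B.1 Construction

Keep $n$ and $\ell$ from Appendix A, and now set
$$D=n^2J,\qquad N=nA-1,\qquad T=\Big\lfloor\frac{H-1}2\Big\rfloor,$$
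$$\Delta=\frac1{100}\min\Big\{1,\sqrt{\frac{DN}K}\Big\},\qquad \nu=\frac D{10^4\Delta^2}=\max\Big\{D,\frac KN\Big\}.$$
For large $S_0$, we have $T\ge H/3\ge J$. Rows are known and rewards equal $1/(2H)$, except as specified below. Unused states are absorbing.

**Decoys.** At $s_1$, all actions other than 1 enter a binary tree with $n$ leaves. A leaf-action pair $x$ leads to an absorbing state of reward $1/H$ with probability $q_x$, and to an absorbing state of reward zero otherwise. Its value is
$$\tfrac12+\gamma\big(q_x-\tfrac12\big),\qquad \gamma=(H-\ell)/H\in[\tfrac12,1].$$
One pair has the known probability $q_x=1/2$. The other $N$ have $q_x\sim\mathrm{Beta}(\nu+1,\nu+1)$.

**Gate.** Action 1 at $s_1$ leads uniformly to one of $n$ *context* states. There are also $n$ *good* states and one *bad* state, each of which leads to a fresh uniform context. At a context, actions above $J$ lead to the bad state. Each of the other $nJ$ context-action pairs has a Dirichlet prior, with parameter $n+1$ on the bad state and $1$ on each good state. Let $m_x$ be its total probability of a good state.

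Add $3\Delta/T$ to the reward of good states and $-\Delta/T$ to that of the bad state. Let $a_t\in\{1,\dots,J\}$ satisfy $a_t\equiv t\pmod J$. At a context in period $2t$, subtract $4\Delta/T$ for every action in $\{1,\dots,J\}\setminus\{a_t\}$. All rewards lie in $[0,1/H]$, and they are stationary when $J=1$.

Behind the gate, playing $a_t$ is optimal under every supported kernel. For $t\le T$, it is the unique optimal action if all $m_x$ are positive. The best gate value is therefore
$$\tfrac12+\Delta\big(4m(P)-1\big)\le\tfrac12+3\Delta,\qquad m(P)=\sum_x\omega_xm_x. \tag{7}$$
Here $\omega_x$ is the expected fraction of the first $T$ context visits that use $x$. These weights sum to one and satisfy $\omega_x\le\lceil T/J\rceil/(nT)\le2/(nJ)$.

### B.2 Concentration

Generate an infinite sequence of observations for each row in advance, and reveal them in order as the row is used.

For $q\sim\mathrm{Beta}(a,b)$, let $Z_t$ be the posterior mean after the first $t$ observations. This martingale converges to $q$. Its $t$-th increment lies conditionally in an interval of length $1/(a+b+t)$, and the squared lengths sum to at most $1/(a+b)$. The Azuma–Hoeffding bounds give
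$$\Pr\Big(\sup_t|Z_t-Z_0|>z\Big)\le2e^{-2(a+b)z^2},\qquad \mathbb Ee^{\theta(q-\mathbb Eq)}\le e^{\theta^2/(8(a+b))}. \tag{8}$$

The $m_x$ are independent $\mathrm{Beta}(n,n+1)$ variables with mean at least $4/9$. Since $\sum_x\omega_x^2\le2/(nJ)$, (8) gives $\Pr(m(P^*)<3/8)\le e^{-D/128}$.

Let $\mathcal E$ be the event that $m(P^*)\ge3/8$ and that all $N$ decoy martingales stay within $\Delta/4$ of $1/2$. Then
$$\Pr(\mathcal E^c)\le\xi:=2Ne^{-D/40000}+e^{-D/128}.$$
Because $N\le Se^S$ and $D\ge S^2J/169$, we have $N\xi\le e^{-cS^2J}$ for large $S_0$.

Call a kernel *typical* if $m(P)\ge3/8$ and $|q_x-1/2|\le\Delta/4$ for all decoys. On $\mathcal E$, the kernel $P^*$ is typical. In a typical kernel, the gate is better than every decoy by at least $\Delta/4$.

### B.3 Proof of Theorem 4.2

**Level-set rules.** Work on $\mathcal E$, and suppose that episode $k\le K$ is the first to take the gate. The known decoy has value $1/2$, so (2) and (7) imply $m(P_k)\ge1/4$. No context row has been observed yet. Evaluating $m_x$ at $P_k$ gives
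$$L_k(P_k)\ge\sum_xn\log\frac1{1-m_x}\ge n\sum_xm_x\ge\frac{n^2J}2\,m(P_k)\ge\frac D8.$$

Some unknown decoy has $t\le K/N\le\nu$ observations. Its posterior mode satisfies
$$\big|\hat q-\tfrac12\big|=\frac{2\nu+2+t}{2\nu+t}\big|Z_t-\tfrac12\big|\le\frac\Delta2.$$
Let $P'$ be the posterior mode with this probability changed to $1/2+7\Delta$. Then
$$L_k(P')\le3\nu\cdot5(7.5\Delta)^2<D/8.$$
Under $P'$, that decoy has value at least $1/2+3.5\Delta$, which exceeds (7). This contradicts (2).

The gate is thus never taken on $\mathcal E$, and $\mathrm{BayesRegret}(K)\ge(1-\xi)K\Delta/4\ge cR$.

**Sampling rules.** The marginal law of a posterior sample is the prior. In any episode, $P^*$ and all $j$ samples are therefore typical with probability at least $1-(j+1)\xi$. In that case the executed policy is optimal.

In all cases, the rule almost surely plays a decoy or a best gate policy. Its loss is then at most $G=4\Delta+2\max_x|q_x-1/2|$. Each $q_x$ has variance at most $1/(8\nu)$, so $\mathbb EG^2\le32\Delta^2+N/\nu\le CN\Delta^2$. By Cauchy–Schwarz,
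$$\mathrm{BayesRegret}(K)\le K\Delta\sqrt{CN(j+1)\xi}\le\sqrt j\,e^{-cS^2J}R,$$
after decreasing $c$ and increasing $S_0$. ∎

## C The Upper Bounds

### C.1 Common Estimates

Subtract $\min_xr_h(x)$ from each $r_h$. Rewards are then nonnegative and all values lie in $[0,1]$. Write $\mathsf h(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $\mathsf h^2\le\mathrm{KL}$. The identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and the triangle inequality give, for $v\in[0,1]^S$,
$$|(p-q)v|\le2\,\mathsf h(p,q)\,\mathrm{sd}_q(v)+\mathsf h^2(p,q),\qquad \mathrm{sd}_p(v)\le\mathrm{sd}_q(v)+\mathsf h(p,q). \tag{9}$$

Call $x$ *frequent* in episode $k$ if $n_k(x)\ge H$. Let $\mu_k(x)$ be its expected number of visits under $(P^*,\pi_k)$, and put
$$w_k=\sum_{x\text{ frequent}}\frac{\mu_k(x)}{n_k(x)},\qquad z_k=\sum_{x\text{ not frequent}}\mu_k(x).$$
A row receives at most $2H$ visits before it becomes frequent. Afterwards, $m\le H$ visits in one episode satisfy $m/n_k(x)\le\log_2(1+m/n_k(x))$, and these logarithms telescope. Hence
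$$\mathbb E\sum_kw_k\le2SA\iota,\qquad \mathbb E\sum_kz_k\le2SAH. \tag{10}$$

**Lemma C.1 (Fit of the true rows).** *In both settings of Theorem 5.1, with probability at least $1-1/K$, all episodes $k\le K$ and unknown rows $x$ satisfy*
$$\nu_k(x)\,\mathrm{KL}(\hat P_x\|P_x^*)\le4S\iota. \tag{11}$$

*Proof.* Under the flat prior, the method of types bounds the failure probability for one row with $t$ observations by $(t+1)^Se^{-4S\iota}$. Take a union bound over rows and $t\le KH$.

In the Bayesian setting, the posterior density $f$ of a row is log-concave in dimension at most $S$. Given the history, the left side $X$ of (11) therefore satisfies
$$\mathbb Ee^{X/2}=\int\sqrt{f(p)f(\hat P_x)}\,dp\le\int f\Big(\frac{p+\hat P_x}2\Big)dp\le2^S.$$
Markov's inequality and a union bound give a failure probability of at most $SAK2^Se^{-2S\iota}\le1/K$. ∎

**Lemma C.2 (Value difference).** *For any kernel $P$, let $W=\sum_{x\text{ frequent}}\mu_k(x)\mathsf h^2(P_x,P_x^*)$. Then $V_P^{\pi_k}-V_{P^*}^{\pi_k}\le8\sqrt W+2z_k$.*

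*Proof.* Let $V_h$ be the value functions of $(P,\pi_k)$, with $V_{H+1}=0$. Along a true trajectory with pairs $x_h$, put $\delta_h=(P_{x_h}-P_{x_h}^*)V_{h+1}$ and $E=\mathbb E\sum_h|\delta_h|$. The value difference equals $\mathbb E\sum_h\delta_h\le E$. Telescoping gives
$$\mathbb E\sum_h\mathrm{Var}_{P^*_{x_h}}(V_{h+1})\le\mathbb E\sum_h\big[V_h(s_h)^2-(P_{x_h}^*V_{h+1})^2\big]\le2(1+E), \tag{12}$$
because $V_h(s_h)-P_{x_h}^*V_{h+1}=r_h(x_h)+\delta_h$. By (9) and Cauchy–Schwarz, $E\le2\sqrt{2(1+E)W}+W+z_k$. This implies $E\le6\sqrt W+10W+2z_k$, which proves the claim when $\sqrt W\le1/8$. Otherwise the claim holds because values lie in $[0,1]$. ∎

### C.2 Proof of Theorem 5.1

Consider an episode in which (11) holds, and write $L=L_k(P_k)$ and $\lambda=\lambda_k$. An optimal policy for $P^*$ uses at most $S\bar J$ rows. Let $P'$ equal $P^*$ on these rows and the posterior mode elsewhere. Under $P'$, that policy has value $V^*$, and $L_k(P')\le4S^2\bar J\iota$. The BOO objective gives
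$$V^*-V_{P_k}^{\pi_k}\le4\lambda S^2\bar J\iota-\lambda L.$$

Since $\nu_k(x)\ge n_k(x)$, every frequent row has $\mathsf h^2(P_{k,x},P_x^*)\le2(L+4S\iota)/n_k(x)$. Apply Lemma C.2 and the inequality $8\sqrt{2Lw_k}-\lambda L\le32w_k/\lambda$ to obtain
$$V^*-V_{P^*}^{\pi_k}\le4\lambda S^2\bar J\iota+\frac{32w_k}\lambda+8\sqrt{8S\iota w_k}+2z_k.$$
Summing with (10) and Lemma C.1 bounds the regret by
$$4\lambda S^2\bar J\iota K+\frac{64SA\iota}\lambda+32\iota S\sqrt{AK}+4SAH+1.$$
Substituting $\lambda$ completes the proof. ∎

### C.3 Proof of Proposition 5.2

We use the monotone bonus of [8]. Let $\hat P$ be the empirical kernel. For a frequent row, set
$$a_x=C\sqrt{\iota/n_k(x)},\qquad \beta_x(v)=\max\{a_x\,\mathrm{sd}_{\hat P_x}(v),\ Sa_x^2\}.$$
The map $v\mapsto\hat P_xv+\beta_x(v)$ is nondecreasing on $[0,1]^S$. Indeed, where the first term of the maximum is active, $\mathrm{sd}_{\hat P_x}(v)\ge a_x$. The partial derivative in $v(y)$ is then
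$$\hat P_x(y)\Big(1+\frac{a_x(v(y)-\hat P_xv)}{\mathrm{sd}_{\hat P_x}(v)}\Big)\ge0.$$

Put $\bar V_{H+1}=0$. For frequent rows, define
$$\bar Q_h(x)=\min\{1,\ r_h(x)+\hat P_x\bar V_{h+1}+\beta_x(\bar V_{h+1})\},$$
and set $\bar Q_h(x)=1$ for the others. Let $\bar V_h(s)=\max_a\bar Q_h(s,a)$ and act greedily.

Bernstein's inequality, (9) and (11) show that, for large $C$ and with probability at least $1-2/K$, we have $|(\hat P_x-P_x^*)V_h^*|\le\beta_x(V_h^*)$ together with (11), in all episodes, periods and frequent rows. On this event, monotonicity gives $\bar V_h\ge V_h^*$.

Let $g=\bar V_{h+1}-V_{h+1}^*\in[0,1]^S$, so that $\mathrm{sd}_{P_x^*}(g)\le\sqrt{P_x^*g}$. By (9), (11) and the arithmetic-geometric mean inequality,
$$(\hat P_x-P_x^*)\bar V_{h+1}+\beta_x(\bar V_{h+1})\le C\sqrt{\frac{\iota\,\mathrm{Var}_{P_x^*}(V_{h+1}^*)}{n_k(x)}}+\frac{P_x^*g}H+\frac{CSH\iota}{n_k(x)}.$$

The function $g$ is at most the difference between $\bar V_{h+1}$ and the true value function of $\pi_k$. Unrolling the recursion for that difference therefore costs a factor of at most $(1+1/H)^H\le e$. The first inequality in (12), applied to $V_h^*$, bounds the expected sum of variances by $2$. This holds because the terms $V_h^*(s_h)-P_{x_h}^*V_{h+1}^*$ are nonnegative and have expected sum $V^*\le1$. Thus
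$$V^*-V_{P^*}^{\pi_k}\le C\big(\sqrt{\iota w_k}+SH\iota w_k+z_k\big).$$
Summing with (10) proves the proposition. ∎
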